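\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{result}{Result}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\score}{\operatorname{score}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\Q}{\mathbb{Q}}

\title{The Price of Deterministic Strategy-proofness\\ in Participatory Budgeting with Indivisible Projects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knapsack Voting is strategy-proof and maximizes welfare when projects can be funded in part. With indivisible projects, both properties hold up to one project. We ask how much welfare it costs to make the incentive guarantee exact. Suppose that a voter's utility is the total cost of the funded projects that she supports, and that no project costs more than $1/k$ of the budget, for a fixed integer $k\ge2$. We prove that with $n$ voters, every deterministic strategy-proof mechanism loses a factor of $\Omega(n^{1/(k+1)})$ in welfare in the worst case. This holds even if all ballots obey the budget constraint and the costs lie on just two scales, and it needs no symmetry or efficiency axiom. We give a strategy-proof mechanism that matches the bound whenever the number of cost scales is bounded. For unrestricted approval ballots, the lower bound holds with polynomially many projects. By contrast, a factor of $k/(k-1)$ suffices if we allow either a gain of one project or a lottery over one project.
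\end{abstract}

\section{Introduction}
In participatory budgeting, residents vote on which public projects a city should pay for. Goel, Krishnaswamy, Sakshuwong and Aitamurto \cite{goel} gave a strategic foundation for a simple way of running such elections, called Knapsack Voting. Each voter proposes a way of spending the budget, and money goes to projects in decreasing order of support. If a voter's utility is the overlap between her proposal and the outcome, then honest voting is a dominant strategy and the outcome maximizes welfare.

This theorem needs the last project to be divisible. In this paper we study what can be achieved without that assumption, by Knapsack Voting or by any other deterministic mechanism.

\subsection{Indivisible projects}
The integral form of Knapsack Voting funds whole projects in decreasing order of votes, and stops when the next one does not fit. It can be manipulated, as observed in \cite{goel}.

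\begin{example}
The budget is $10$, and projects $a,b,c$ cost $5,4,3$. Ties are broken in favor of $c$. One voter supports $b$ and $c$, and the other voters give the three projects $10$, $7$ and $7$ votes. If she votes honestly, then $a$ and $c$ are funded and her utility is $3$. If she votes for $b$ alone, then $a$ and $b$ are funded and her utility is $4$.
\end{example}

Goel et al.\ show that such a gain is at most the value of one project. When projects are small compared with the budget, this looks like a rounding error that a better mechanism could remove cheaply. Two questions arise:
\begin{itemize}
\item If every project costs at most, say, one percent of the budget, can an exactly strategy-proof mechanism guarantee a constant fraction of the optimal welfare?
\item If not, how does the best guarantee depend on the size of the projects?
\end{itemize}

\subsection{Modeling assumptions: ballots, utilities and project sizes}
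An \emph{instance} consists of voters $[n]=\{1,\dots,n\}$, a finite set of projects with costs $c_p>0$, and a budget $B$. We write $c(T)=\sum_{p\in T}c_p$. An \emph{outcome} is a set $W$ of projects with $c(W)\le B$.

\begin{definition}[Ballots]
A \emph{knapsack ballot} is a set of projects of cost at most $B$. An \emph{approval ballot} is an arbitrary set of projects. Either kind may be empty. A \emph{profile} gives a ballot for each voter, and $\score(p)$ is the number of ballots that contain $p$.
\end{definition}

We use the Overlap utility of \cite{goel}, which in this setting is also known as cost utility.

\begin{definition}[Utility and welfare]
A voter whose true ballot is $A$ has utility $c(A\cap W)$ for the outcome $W$. The welfare of $W$ is $\SW(W)=\sum_{p\in W}c_p\score(p)$, and $\OPT$ is the largest welfare of an outcome.
\end{definition}

A \emph{mechanism} for an instance is a map $f$ from profiles to outcomes. Mechanisms are thus deterministic, and may be tailored to the costs. We call $f$ \emph{strategy-proof} if no voter can ever raise her utility by changing her ballot. Its \emph{ratio} is the least $\alpha\in[1,\infty]$ such that $\SW(f)\ge\OPT/\alpha$ at every profile.

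\begin{definition}[Project sizes]
An instance is \emph{$k$-fine} if every project costs at most $B/k$. Its number of \emph{cost scales} is the largest number of projects whose costs differ pairwise by a factor of at least $2$.
\end{definition}

The number of cost scales is at most $1+\log_2(c_{\max}/c_{\min})$.

\subsection{Our contributions}
Our main result answers the first question in the negative (Theorem \ref{thm:knapsack}).

\begin{result}
Fix $k\ge2$. For every $n$ there is a $k$-fine instance with two cost scales on which every deterministic strategy-proof mechanism for knapsack ballots has ratio $\Omega(n^{1/(k+1)})$.
\end{result}

The mechanism may favor particular voters or projects, use the full ballots and not only the scores, leave money unspent, and take unlimited time. The bound carries over to approval ballots, which include the knapsack ballots. For approval ballots we also have a shorter proof with a much smaller instance (Theorem \ref{thm:approval}).

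\begin{result}
For approval ballots and fixed $k$, the same bound holds on a $k$-fine instance with one cost scale and $k(n+1)^{k+1}$ projects.
\end{result}

The exponent cannot be improved as long as the number of cost scales is bounded (Theorem \ref{thm:upper}).

\begin{result}
Fix $k\ge2$ and $L$. On $k$-fine instances with at most $L$ cost scales, there is an anonymous, polynomial-time, deterministic strategy-proof mechanism with ratio $O(n^{1/(k+1)})$, for either kind of ballot.
\end{result}

Hence, for fixed $k\ge2$ and $L\ge2$, the best worst-case ratio is
\[
\Theta\bigl(n^{1/(k+1)}\bigr)
\]
for both kinds of ballot.

The reason for the exponent is the following. A good mechanism must let a popular project displace less popular ones. We show that strategy-proofness lets a small bloc \emph{lock in} as many projects as it is guaranteed against scattered opposition, provided that the popular project is slightly cheaper. To serve a much larger bloc, the mechanism must therefore guarantee it strictly more projects. The number of funded projects takes only $k+1$ values, so it cannot grow every time the size of the bloc is multiplied by $n^{1/(k+1)}$.

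\subsection{A discussion of the assumptions}
The lower bounds depend on both exactness and determinism. The following consequence of the analysis in \cite{goel} makes this precise; a proof is in the Appendix.

\begin{observation}\label{obs:lottery}
On $k$-fine instances with $k\ge2$, integral Knapsack Voting has ratio at most $k/(k-1)$. The same ratio is achieved in expectation by a lottery that randomizes over a single project, never exceeds the budget, and is strategy-proof in expectation.
\end{observation}

Our bounds are worst-case statements for fixed $k$ and growing $n$. The hard instances use costs that are close but distinct, and the one for knapsack ballots has a very large number of projects, since it comes from Ramsey's theorem. The constant in the upper bound is exponential in $L$.

\subsection{Related Work}
The closest work is that of Goel et al.\ \cite{goel}. Their guarantee up to one project is revisited by Rey, Endriss and de Haan \cite{rey21}. The survey of Rey, Schmidt and Maly \cite[Section 6.3]{survey} records that it extends to approval ballots, and that exact welfare maximization fails even this relaxed guarantee. Goyal, Sarmasarkar and Goel \cite{goyal} extend exact strategy-proofness to laminar funding constraints, for divisible or unit-cost projects. These results concern particular rules. For a divisible budget, Freeman, Pennock, Peters and Wortman Vaughan \cite{freeman} construct a large family of strategy-proof mechanisms.

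Known impossibility theorems in this area have different requirements. Peters \cite{peters} shows that strategy-proofness conflicts with proportionality in committee elections. Caragiannis, LeGrand, Markakis and Pountourakis \cite{caragiannis} rule out unanimous, strongly group-strategy-proof committee rules. Schmidt-Kraepelin, Suksompong and Utke \cite{discrete} obtain dictatorship when ballots are fractional and outcomes are integral. Sreedurga \cite{sreedurga} gives a constant inapproximability bound for exhaustive strategy-proof rules under the maxmin objective. We ask only for individual strategy-proofness and approximate utilitarian welfare, in the framework of Procaccia and Tennenholtz \cite{pt}. With equal costs these two goals do not conflict at all. We know of no earlier superconstant lower bound for all deterministic strategy-proof mechanisms that holds for every fixed $k$.

Three of our tools are borrowed. Lemma \ref{lem:bloc} is the partial group strategy-proofness used in facility location by Lu, Sun, Wang and Zhu \cite{lu}. The use of Ramsey's theorem to make an algorithm order-invariant goes back to Yao \cite{yao} and to Moran, Snir and Manber \cite{moran}. Geometrically rising thresholds are standard in online knapsack and online search \cite{zhou,lorenz}.

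\section{Approval ballots: Locking in the winners}\label{sec:approval}
We start with approval ballots, where the locking argument is easiest to see. Two facts will be used throughout the paper. The first lets us treat voters with the same ballot as one voter.

\begin{lemma}\label{lem:bloc}
Let $f$ be strategy-proof, and suppose that all voters in a set $S$ cast the ballot $A$. Then no joint change of their ballots increases the cost of the funded part of $A$.
\end{lemma}
\begin{proof}
Start from the changed profile, and switch the members of $S$ to $A$ one at a time. No switch lowers the cost of the funded part of $A$, since otherwise a voter with true ballot $A$ would gain by undoing it.
\end{proof}

The second fact is arithmetic. If all costs in a collection of projects lie in $(B/(k+1),B/k]$, then
\begin{equation}\label{eq:count}
\text{for $g\le k$, any $g+1$ of these projects cost more than any $g$ of them.}
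\end{equation}

A \emph{background for $t$} is a choice of pairwise disjoint ballots for the voters other than $1,\dots,t$. It represents opposition in which no project has more than one vote.

\begin{theorem}\label{thm:approval}
For all $k,n\ge1$ there is a $k$-fine instance with one cost scale and $k(n+1)^{k+1}$ projects on which every deterministic strategy-proof mechanism for approval ballots has ratio at least
$\frac12\bigl(\lfloor n^{1/(k+1)}\rfloor-1\bigr)$.
\end{theorem}

\begin{proof}
Let $\rho=\lfloor n^{1/(k+1)}\rfloor$, which we may assume is at least $2$. Put $m_\ell=k(n+1)^\ell$ and $m=m_{k+1}$. The projects are $1,\dots,m$, with costs
\[
c_p=\frac Bk\Bigl(1-\frac{(k+1)^{p-m}}{k+2}\Bigr).
\]
The costs decrease with $p$ and lie in $(B/(k+1),B/k]$, so an outcome has at most $k$ projects. The discount $B/k-c_p$ of a project exceeds the total discount of any $k$ earlier projects. Together with \eqref{eq:count}, this gives:
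\begin{quote}
$(*)$ If $|T'|\le|T|\le k$ and $c(T')\ge c(T)$, then $|T'|=|T|$, and no project of $T'$ is later than all the projects of $T$.
\end{quote}
Let $f$ be strategy-proof.

\paragraph{Two bloc sizes with the same guarantee.}
Let $0\le\ell\le k+1$. Given a background for $\rho^\ell$, and a set $I$ of $m_\ell$ projects that appear on none of its ballots, consider the largest number of projects of $I$ that voters $1,\dots,\rho^\ell$ can get funded by any choice of their ballots. Let $G_\ell$ be the minimum of this number over all such backgrounds and sets.

The $k+2$ numbers $G_\ell$ lie in $\{0,\dots,k\}$, so $G_{\ell+1}\le G_\ell$ for some $\ell$. Put $s=\rho^\ell$, $r=\rho^{\ell+1}$, $S=[s]$ and $G=G_{\ell+1}$. Fix a background for $r$ and a set $I$ that attain $G$. The voters outside $[r]$ keep these ballots from now on. Whatever the voters in $[r]$ do, at most $G$ projects of $I$ are funded.

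Choose blocks $Y_s,Y_{s+1},\dots,Y_r,Z$ in $I$, each entirely later than the one before, with $|Y_i|=m_\ell$ and $|Z|=k$. They fit because $|I|=(n+1)m_\ell$. For $s\le j\le r$, let $\Pi_j$ denote the following ballots of the voters $s+1,\dots,r$: voter $i$ casts $Y_i$ if $i\le j$, and $Y_i\cup Z$ if $i>j$.

\paragraph{Claim.} \emph{Let $s\le i\le j\le r$. If $S$ casts $Y_i$ against $\Pi_j$, then $G$ projects of $Y_i$ are funded.}

\smallskip
We use downward induction on $j$. Let $j=r$. If $i>s$, first empty the ballot of voter $i$. The voters outside $S$ now form a background for $s$ that avoids $Y_i$. Since $G_\ell\ge G$, Lemma \ref{lem:bloc} and \eqref{eq:count} show that $G$ projects of $Y_i$ are funded when $S$ casts $Y_i$. By strategy-proofness and \eqref{eq:count}, this remains so when voter $i$ returns to the ballot $Y_i$.

Now assume the claim for some $j>s$, and let $s\le i<j$. The ballots $\Pi_j$ and $\Pi_{j-1}$ differ only for voter $j$.
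\begin{enumerate}
\item Let $S$ cast $Y_j$ against $\Pi_{j-1}$. Voter $j$, whose ballot is $Y_j\cup Z$, could obtain $G$ projects of $Y_j$ by casting $Y_j$. By $(*)$, the funded part of her ballot consists of $G$ projects, none of them in $Z$. So $G$ projects of $Y_j$ are funded.
\item Let $S$ cast $Y_i\cup Y_j$ against $\Pi_j$. It could obtain $G$ projects of $Y_i$ by casting $Y_i$. By Lemma \ref{lem:bloc} and $(*)$, no project of $Y_j$ is funded.
\item Let $S$ cast $Y_i\cup Y_j$ against $\Pi_{j-1}$. No project of $Y_j$ is funded, or else voter $j$ could manipulate the profile in step 2. By step 1 and Lemma \ref{lem:bloc}, however, $G$ projects of $Y_i\cup Y_j$ are funded. They all lie in $Y_i$.
\end{enumerate}
By Lemma \ref{lem:bloc}, $S$ also obtains $G$ projects of $Y_i$ by casting $Y_i$ against $\Pi_{j-1}$. This proves the claim.

\paragraph{The bad profile.}
Let $S$ cast $Y_s$ against $\Pi_s$. Then $G$ projects of $Y_s$ are funded, so no project of $Z$ is. Every project outside $Z$ has score at most $s$, and the welfare is at most $sB$. Funding $Z$ would give welfare $(r-s)c(Z)\ge(\rho-1)sB/2$.
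\end{proof}

\section{Knapsack ballots: The same bound under the budget constraint}\label{sec:knapsack}
The proof above relies on voters who ask for far more than the budget can pay for. Knapsack ballots forbid exactly this. We now show that the bound survives.

\begin{theorem}\label{thm:knapsack}
For all $k\ge2$ and $n\ge1$ there is a $k$-fine instance with two cost scales on which every deterministic strategy-proof mechanism for knapsack ballots has ratio at least
\[
\frac{\lfloor (n/3)^{1/(k+1)}\rfloor-1}{2(k+1)} .
\]
\end{theorem}

The proof has two parts. In Section \ref{subsec:ordered} we show that locking works as soon as a ballot can hold \emph{one} project more than the outcome. In Section \ref{subsec:dust} we create this situation, by forcing the mechanism to spend a tiny amount of money elsewhere.

\subsection{Locking with one extra project}\label{subsec:ordered}
We first work with rules that see only the order of the costs. In this subsection projects are rational numbers, and a higher project stands for a more expensive one.

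\begin{definition}[Ordered rule]
An \emph{ordered rule} for $N$ voters takes a profile of ballots, each with at most $k$ projects, and selects at most $k-1$ of the projects on these ballots. It satisfies two conditions.
\begin{itemize}
\item[(O)] It commutes with every increasing bijection of $\Q$.
\item[(S)] Suppose that all voters in some set cast the ballot $A$, and $W$ is selected. Suppose also that by changing their ballots they can have all of $T\subseteq A$ selected. Then $|A\cap W|\ge|T|$. If equality holds and $T$ consists of the $|T|$ highest projects of $A$, then $A\cap W=T$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:ordered}
Let $\rho\ge2$ be an integer. For every ordered rule with $N=\rho^k$ voters, there are a profile, a project $z$ and an integer $s\ge1$ such that $z$ has score $(\rho-1)s$, every other project has score at most $s$, and $z$ is not selected.
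\end{proposition}

Fix an ordered rule. Given the ballots of the other voters, we say that a set of voters \emph{secures} $T$ if all of $T$ is selected when each of them casts $T$. By (S), they secure $T$ whenever some choice of their ballots has all of $T$ selected.

A \emph{gap} of a background is an open interval of $\Q$ that contains none of its projects. Define $g(t)$ so that $g(t)+1$ is the least size of a set that lies in a gap of some background for $t$, and that $[t]$ does not secure against that background. The empty set is always secured and a set of size $k$ never is, so $0\le g(t)\le k-1$.

The $k+1$ numbers $g(1),g(\rho),\dots,g(\rho^k)$ therefore cannot increase strictly. Choose $s=\rho^\ell$ and $r=\rho^{\ell+1}$ with $g(r)\le g(s)$, and put $S=[s]$ and $G=g(r)$. Then
\begin{equation}\label{eq:gap}
\text{against any background for $s$, the bloc $S$ secures every $G$-set that lies in a gap.}
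\end{equation}
Fix a background for $r$, with a gap $I$ that contains a $(G+1)$-set not secured by $[r]$. The voters outside $[r]$ keep these ballots from now on. Any two $(G+1)$-subsets of $I$ are related by an increasing bijection of $\Q$ that is the identity outside $I$. By (O), $[r]$ secures none of them. Hence
\begin{equation}\label{eq:cap}
\text{whatever the voters in $[r]$ cast, at most $G$ projects of $I$ are selected.}
\end{equation}

The next lemma replaces the large ballot $Y_i\cup Y_j$ of Section \ref{sec:approval} by a sliding window of $G+1\le k$ projects.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $s<j\le r$, and fix the ballots of all voters outside $S\cup\{j\}$. Let $T$ and $Y$ be $G$-subsets of $I$, with $Y$ entirely below $T$, and let $A$ be a ballot. Suppose that
\begin{enumerate}
\item[(i)] for each $y\in Y$, when $j$ casts $\{y\}$, $S$ secures every $G$-subset of $T\cup Y$ that lies strictly above $y$;
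\item[(ii)] when $j$ casts $A$, $S$ secures $Y$.
\end{enumerate}
Then $S$ secures $T$ when $j$ casts $A$.
\end{lemma}
\begin{proof}
Write $T=\{x_1>\dots>x_G\}$ and $Y=\{y_1>\dots>y_G\}$, and let
\[
T_a=\{x_{a+1},\dots,x_G,\,y_1,\dots,y_a\}\qquad(0\le a\le G).
\]
We show by downward induction on $a$ that $S$ secures $T_a$ when $j$ casts $A$. The case $a=G$ is (ii), and the case $a=0$ is the conclusion.

Assume the statement for some $a\ge1$. Let $S$ cast $C=T_{a-1}\cup\{y_a\}$. This ballot contains $T_a$, and its $G$ highest projects form $T_{a-1}$.

Suppose first that $j$ casts $\{y_a\}$. By (i), $S$ could secure $T_{a-1}$. By (S) and \eqref{eq:cap}, the selected part of $C$ is exactly $T_{a-1}$, so $y_a$ is not selected. Applying (S) to voter $j$, we see that $y_a$ is not selected when she casts $A$ either.

When $j$ casts $A$, however, $S$ could secure $T_a$, so at least $G$ projects of $C$ are selected. They must be the projects of $T_{a-1}$. Hence $S$ secures $T_{a-1}$.
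\end{proof}

Statement \eqref{eq:gap} covers only sets that lie within a single gap. A first use of the Transfer Lemma removes this restriction.

\begin{lemma}\label{lem:allsets}
Suppose that the voters $s+1,\dots,r$ cast pairwise disjoint subsets of $I$, each with at most one project. Then $S$ secures every $G$-subset $T$ of $I$.
\end{lemma}
\begin{proof}
We may assume $G\ge1$. Call one of these voters an \emph{intruder} for $T$ if she votes for a project that is at least $\min T$. We use induction on the number of intruders, over all such ballots and all $T$. If there is no intruder, then $T$ lies in a gap and \eqref{eq:gap} applies.

Otherwise let $j$ be an intruder, and let $A$ be her ballot. Choose a nonempty open interval $J\subseteq I$ that has right endpoint $\min T$ and contains no project on the ballots of the voters outside $S$. Choose a $G$-set $Y\subseteq J$. Condition (ii) of Lemma \ref{lem:transfer} holds by \eqref{eq:gap}.

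For (i), let $j$ cast $\{y\}$ with $y\in Y$, and let $T'\subseteq T\cup Y$ be a $G$-set strictly above $y$. The ballots are still disjoint, and $j$ is not an intruder for $T'$. By the choice of $J$, every intruder for $T'$ was an intruder for $T$. So $S$ secures $T'$ by induction, and Lemma \ref{lem:transfer} shows that $S$ secures $T$ when $j$ casts $A$.
\end{proof}

A second use of the Transfer Lemma adds the votes for $z$.

\begin{proof}[Proof of Proposition \ref{prop:ordered}]
Choose $G$-subsets $Y_s,Y_{s+1},\dots,Y_r$ of $I$, each entirely below the one before, and a project $z\in I$ below all of them. We prove the following for $j=r,r-1,\dots,s$.
\begin{quote}
$(\mathrm{C}_j)$ Suppose that each voter $i$ with $j<i\le r$ casts $Y_i\cup\{z\}$, and each voter $i$ with $s<i\le j$ casts a subset of $Y_i$ with at most one project. Then $S$ secures every $G$-subset of $Y_s\cup\dots\cup Y_j$.
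\end{quote}
Lemma \ref{lem:allsets} gives $(\mathrm{C}_r)$. Assume $(\mathrm{C}_j)$ with $j>s$. Take ballots as in $(\mathrm{C}_{j-1})$, and a $G$-subset $T$ of $Y_s\cup\dots\cup Y_{j-1}$. We apply Lemma \ref{lem:transfer} with $Y=Y_j$ and $A=Y_j\cup\{z\}$.

Condition (i) follows from $(\mathrm{C}_j)$. For (ii), let $S$ cast $Y_j$. If $j$ casts the empty ballot, then $Y_j$ is selected, again by $(\mathrm{C}_j)$. The set $Y_j$ consists of the $G$ highest projects of $A$. By (S) for voter $j$ and by \eqref{eq:cap}, it is still selected when she casts $A$. This proves (ii), and hence $(\mathrm{C}_{j-1})$.

Finally, let $S$ cast $Y_s$, and let each voter $i$ with $s<i\le r$ cast $Y_i\cup\{z\}$. By $(\mathrm{C}_s)$ all of $Y_s$ is selected, so by \eqref{eq:cap} $z$ is not. The score of $z$ is $r-s=(\rho-1)s$. The projects of $Y_s$ have score $s$, and all other projects have score at most $1$.
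\end{proof}

\subsection{From a mechanism to an ordered rule}\label{subsec:dust}
The \emph{support} of a profile is the union of its ballots. Consider a map from profiles to sets of projects, where the projects are linearly ordered. We call the map \emph{order-invariant on $H$} if the following holds for any two profiles with supports in $H$: if an increasing bijection between the supports carries the first profile to the second, then it carries the selected part of the first support to the selected part of the second.

\begin{lemma}\label{lem:ramsey}
For all $N,k,q$ there is an $m$ with the following property. Given $m$ ordered projects, and $q$ maps defined on the $N$-voter profiles with ballots of size at most $k$, there is a set $H$ of $2Nk$ projects on which all $q$ maps are order-invariant.
\end{lemma}

This is a standard consequence of Ramsey's theorem, and we prove it in the Appendix.

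\begin{proof}[Proof of Theorem \ref{thm:knapsack}]
Let $\rho=\lfloor(n/3)^{1/(k+1)}\rfloor$, which we may assume is at least $2$, and let $N=\rho^k$. Then $n\ge3\rho N$, so $n-N\ge2\rho N$.

\paragraph{The instance.}
There is a set $D$ of $M=4kn^3$ \emph{tiny} projects, each of cost $B/M$. There are also $m$ \emph{main} projects, where $m$ is given by Lemma \ref{lem:ramsey} with $q=2^M$. They have distinct costs in the interval
\[
\Bigl(\frac{B-B/M}{k},\ \frac Bk\Bigr]\subseteq\Bigl(\frac B{k+1},\ \frac Bk\Bigr],
\]
and we order them by cost. The instance is $k$-fine and has two cost scales. Any $k$ main projects form a knapsack ballot, but they cannot be funded together with a tiny project.

Let $f$ be strategy-proof. If its ratio exceeds $\rho$ we are done, so assume that it does not. The first $N$ voters will vote only for main projects. For $E\subseteq D$, let $f_E$ map their ballots to the main projects that $f$ funds when the other $n-N$ voters all cast $E$. By Lemma \ref{lem:ramsey}, there is a set $H$ of $2Nk$ main projects on which every $f_E$ is order-invariant.

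\paragraph{Forcing a tiny project.}
Take any profile of the first $N$ voters with support in $H$, let the others cast $D$, and let $W$ be the outcome. Since $\OPT\ge(n-N)B$, we have
\[
\frac{(n-N)B}{\rho}\le\SW(W)\le(n-N)\,c(W\cap D)+NB .
\]
It follows that $W$ contains at least a fraction $1/(2\rho)$ of the tiny projects.

There are at most $2^{2N^2k}$ such profiles. Draw $4\rho N^2k$ tiny projects independently and uniformly. For each profile, the probability that none of them lies in $W$ is at most $e^{-2N^2k}$. By the union bound, there is a set $E\subseteq D$ that meets $W$ for all of these profiles and has $|E|\le4\rho N^2k\le4kn^2$. In particular, $c(E)\le B/n$.

From now on the last $n-N$ voters cast $E$. They could get a project of $E$ funded by casting $D$, so by Lemma \ref{lem:bloc} a project of $E$ is funded. Thus $f_E$ selects at most $k-1$ main projects at every profile with support in $H$.

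\paragraph{The ordered rule.}
Given a profile on $\Q$, copy it into $H$ by an increasing injection of its support, apply $f_E$, and pull back the selected part of the support. By order-invariance, the result does not depend on the injection, and (O) holds.

The two profiles in (S) together involve at most $2Nk$ projects, so a single injection copies both into $H$. For the copies, Lemma \ref{lem:bloc} gives $c(A\cap W)\ge c(T)$. By \eqref{eq:count}, $|A\cap W|\ge|T|$. Since costs are distinct, the $|T|$ highest projects of $A$ cost strictly more than any other subset of $A$ of that size, which gives the second part of (S). We have therefore defined an ordered rule.

\paragraph{The bad profile.}
Copy the profile of Proposition \ref{prop:ordered} into $H$. The copy of $z$ is not funded. The funded main projects contribute at most $sB$ to the welfare, and the tiny projects contribute at most $n\,c(E)\le B$. The welfare is thus at most $2sB$, while funding $z$ alone would give at least $(\rho-1)sB/(k+1)$.
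\end{proof}

\section{Rising thresholds: A matching mechanism}\label{sec:upper}
The lower bounds suggest that a mechanism should decide on expensive projects first, and reserve one place for each level of support. Doing only this, with $k$ places, gives the exponent $1/k$. To reach $1/(k+1)$, we must serve both the lowest level of support and the very cheap projects without reserving a place for either.

\begin{theorem}\label{thm:upper}
Let $k\ge2$. On $k$-fine instances with at most $L$ cost scales, there is an anonymous, polynomial-time, deterministic mechanism that is strategy-proof for approval ballots, and hence for knapsack ballots, and has ratio at most
\[
1+kL(8k+8)^{L+1}\,n^{1/(k+1)} .
\]
\end{theorem}

\subsection{The mechanism}
Let $h=k+1$ and $\mu=n^{1/h}$. List the projects in non-increasing order of cost, with ties broken in a fixed way. A \emph{scan} of a set of projects with thresholds $\tau_1\le\dots\le\tau_q$ goes through the set in this order. If $u<q$ projects have been accepted so far, it accepts the current project exactly when its score is at least $\tau_{u+1}$. It stops after $q$ acceptances.

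Divide the projects into groups. Let $w_j$ be the largest cost not in groups $1,\dots,j-1$, and let group $j$ consist of the projects with cost in $(w_j/2,w_j]$. Since $w_{j+1}\le w_j/2$ for $j\ge1$, there are at most $L$ groups.

Put $w_0=B/k$, and let $b\ge0$ be the largest index such that $w_j>w_{j-1}/(8h)$ for all $1\le j\le b$. The projects in groups $1,\dots,b$ are \emph{large}, and the rest are \emph{small}. Let $R=w_b/2$. Every large project costs more than $R$, every small project costs at most $R/(4h)$, and
\begin{equation}\label{eq:R}
\frac{B}{2k(8h)^L}\le R\le\frac B{2k}.
\end{equation}

A large project is \emph{closed} at a profile if it has at least one vote, and everyone who votes for a later large project also votes for it. If any large project has a vote, then the last such project is closed.

\begin{definition}[Rising Thresholds]\leavevmode
\begin{enumerate}
\item Scan the large projects with thresholds $\mu,\mu^2,\dots,\mu^k$, and fund those accepted.
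\item If step 1 accepts fewer than $k$ projects, scan each group $j$ of small projects separately, and fund those accepted. The thresholds are $1,\mu,\dots,\mu^k$, each repeated $q_j=\lceil R/(2hLw_j)\rceil$ times.
\item If step 1 accepts nothing, also fund the first closed project, if there is one.
\end{enumerate}
\end{definition}

Step 2 spends at most
\[
\sum_{j>b}hq_jw_j\le\frac R2+h\sum_{j>b}w_j\le R .
\]
The outcome consists of $k$ large projects, or of at most $k-1$ large projects and small projects of total cost at most $R$. It is feasible in both cases. The mechanism is clearly anonymous and runs in polynomial time. The next two subsections complete the proof of Theorem \ref{thm:upper}.

\subsection{Strategy-proofness}
\begin{lemma}\label{lem:exchange}
The mechanism formed by steps 1 and 2 is strategy-proof. So is the mechanism that only runs the scans of step 2, unconditionally.
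\end{lemma}
\begin{proof}
Consider one scan, and give a project $p$ one more vote. Nothing changes unless $p$ was rejected and is now accepted. In that case the new run is one threshold ahead of the old run. While it is ahead, it accepts only projects that the old run accepts. Once it rejects such a project, the two runs are in the same state and agree from then on. So the vote adds $p$, and removes at most one project, which is later than $p$.

The extra vote can also switch off step 2. This happens only if a large project $p$ is added and no large project is removed. The small projects that are lost then cost at most $R<c_p$.

In both mechanisms, therefore, a vote for $p$ either changes nothing, or adds only $p$ and removes projects of total cost at most $c_p$. Adding a vote for a project outside her true ballot cannot help a voter. Nor can withdrawing a vote for a project $p$ in her true ballot: if anything changes, she loses $c_p$ and regains at most $c_p$. Every misreport is a sequence of such changes.
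\end{proof}

Now include step 3. Call a profile \emph{strong} if some large project has score at least $\mu$, and \emph{weak} otherwise. Step 3 runs exactly at weak profiles. Let a voter have true ballot $A$, let $\Pi$ be the profile in which she is honest, and let $\Pi'$ be one in which she misreports. If both are strong, Lemma \ref{lem:exchange} applies.

Suppose that $\Pi$ is weak and $\Pi'$ is strong. A misreport cannot raise the score of a project in $A$, so no large project in $A$ is funded at $\Pi'$. Step 2 runs at $\Pi$, so by Lemma \ref{lem:exchange} she gains nothing on the small projects either.

It remains to treat the case that $\Pi'$ is weak. Then every project accepted in step 1 at $\Pi$ lies in $A$, because her misreport lowered its score. We claim that if step 3 funds a project $p\in A$ at $\Pi'$, then the first large project funded at $\Pi$ lies in $A$ and is no later than $p$. Since $p$ is closed at $\Pi'$ and $p\in A$, it is also closed at $\Pi$. In particular, some large project is funded at $\Pi$. Let $p^*$ be the first one.
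\begin{itemize}
\item If $\Pi$ is strong, then $p^*\in A$ is the first large project with score at least $\mu$. Were it later than $p$, closedness would give $\score(p)\ge\score(p^*)\ge\mu$, a contradiction.
\item If $\Pi$ is weak, then $p^*$ is the first closed project, so it is no later than $p$. As $p^*$ is closed and she votes for $p$, we have $p^*\in A$.
\end{itemize}
This proves the claim. So whatever she gets from step 3 at $\Pi'$ is matched by the first large project funded at $\Pi$. If step 2 runs at $\Pi$, she gains nothing on the small projects, by Lemma \ref{lem:exchange}. Otherwise $k\ge2$ large projects are funded at $\Pi$, all in $A$. The second of them is worth more than $R$, and hence more than all the small projects funded at $\Pi'$. The mechanism is therefore strategy-proof.

\subsection{Welfare}
Let $W$ be the outcome. We show that every unfunded project $p$ satisfies
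\begin{equation}\label{eq:welfare}
\SW(W)\ge\frac{R}{4hL\mu}\,\score(p).
\end{equation}
We may assume $\score(p)\ge1$. Let $u$ be the number of projects accepted in step 1.

Suppose that $p$ is large or that $u=k$. Then $\score(p)\le\mu^{u+1}$, where for $u=k$ we use $\mu^{k+1}=n$. Some funded large project has score at least $\mu^u$: this is the last project accepted in step 1 if $u\ge1$, and the project of step 3 if $u=0$. Hence $\SW(W)\ge R\mu^u$, which gives \eqref{eq:welfare}.

Otherwise $p$ lies in a small group $j$, and step 2 runs. Suppose that the scan of this group accepts $v$ projects, and let $t=\lfloor v/q_j\rfloor$. The first $q_j$ thresholds equal $1$ and $p$ is not accepted, so $t\ge1$. Also $\score(p)\le\mu^t$, since either $t=h$ or the next unused threshold is $\mu^t$. At least $q_j$ accepted projects have score at least $\mu^{t-1}$, and they cost at least $q_jw_j/2\ge R/(4hL)$ in total. This gives \eqref{eq:welfare} again.

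The projects of an optimal outcome that lie outside $W$ cost at most $B$. By \eqref{eq:welfare} and \eqref{eq:R},
\[
\OPT\le\Bigl(1+\frac{4hL\mu B}{R}\Bigr)\SW(W)\le\bigl(1+kL(8h)^{L+1}\mu\bigr)\SW(W).
\]
This completes the proof of Theorem \ref{thm:upper}. \qed

\section{Conclusions and open questions}
The qualification ``up to one project'' in the guarantee for Knapsack Voting cannot be removed cheaply. For every fixed bound on the share of the budget that a project may cost, deterministic exact strategy-proofness loses a polynomial factor in welfare in the worst case. With a share of $1/k$ and $L$ cost scales, for fixed $k,L\ge2$, the loss is $\Theta(n^{1/(k+1)})$, whether or not ballots must obey the budget. This supports the use of the relaxed guarantee, or of a lottery over the last project.

Three questions remain open. Our lower bounds give no growing ratio once $k$ is of order $\log n$ or larger, and we do not know whether a constant ratio is possible there. We also do not know how the best ratio depends on the number of cost scales. Finally, it would be good to prove Theorem \ref{thm:knapsack} with polynomially many projects.

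\begin{thebibliography}{99}
\bibitem{caragiannis} I. Caragiannis, R. LeGrand, E. Markakis and E. Pountourakis. An impossibility result for strongly group-strategyproof multi-winner approval-based voting. arXiv:2402.08746, 2024.
\bibitem{freeman} R. Freeman, D. M. Pennock, D. Peters and J. Wortman Vaughan. Truthful aggregation of budget proposals. \emph{Journal of Economic Theory}, 193, 2021.
\bibitem{goel} A. Goel, A. K. Krishnaswamy, S. Sakshuwong and T. Aitamurto. Knapsack Voting for participatory budgeting. \emph{ACM Transactions on Economics and Computation}, 7(2), 2019. arXiv:2009.06856.
\bibitem{goyal} M. Goyal, S. Sarmasarkar and A. Goel. A mechanism for participatory budgeting with funding constraints and project interactions. arXiv:2305.11296, 2023.
\bibitem{lorenz} J. Lorenz, K. Panagiotou and A. Steger. Optimal algorithms for $k$-search with application in option pricing. \emph{Algorithmica}, 55(2), 2009.
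\bibitem{lu} P. Lu, X. Sun, Y. Wang and Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. In \emph{EC}, 2010.
\bibitem{moran} S. Moran, M. Snir and U. Manber. Applications of Ramsey's theorem to decision tree complexity. \emph{Journal of the ACM}, 32(4), 1985.
\bibitem{peters} D. Peters. Proportionality and strategyproofness in multiwinner elections. In \emph{AAMAS}, 2018.
\bibitem{pt} A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. \emph{ACM Transactions on Economics and Computation}, 1(4), 2013.
\bibitem{ramsey} F. P. Ramsey. On a problem of formal logic. \emph{Proceedings of the London Mathematical Society}, 30, 1930.
\bibitem{rey21} S. Rey, U. Endriss and R. de Haan. Shortlisting rules and incentives in an end-to-end model for participatory budgeting. In \emph{IJCAI}, 2021.
\bibitem{survey} S. Rey, F. Schmidt and J. Maly. The (computational) social choice take on indivisible participatory budgeting. arXiv:2303.00621.
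\bibitem{discrete} U. Schmidt-Kraepelin, W. Suksompong and M. Utke. Discrete budget aggregation: Truthfulness and proportionality. In \emph{IJCAI}, 2025.
\bibitem{sreedurga} G. Sreedurga. Exploring welfare maximization and fairness in participatory budgeting. arXiv:2410.20143, 2024.
\bibitem{yao} A. C.-C. Yao. Should tables be sorted? \emph{Journal of the ACM}, 28(3), 1981.
\bibitem{zhou} Y. Zhou, D. Chakrabarty and R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. In \emph{WINE}, 2008.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:ramsey}}
Ramsey's theorem \cite{ramsey} states that for all $a,a',\chi$ there is an $m$ such that every coloring of the $a$-subsets of an $m$-set with $\chi$ colors has an $a'$-set whose $a$-subsets all have the same color.

Color each set $X$ of $Nk$ projects as follows. Consider every profile whose support is an initial segment of $X$, and describe it by the ranks of its projects in $X$. For each such description and each of the $q$ maps, record the ranks of the selected projects in the support. The color of $X$ is this table. The number of colors depends only on $N$, $k$ and $q$.

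For large $m$, there is a set of $3Nk$ projects whose $Nk$-subsets all have the same color. Let $H$ consist of its first $2Nk$ projects. A support in $H$ has at most $Nk$ projects, so by adding some of the last $Nk$ projects we can make it an initial segment of an $Nk$-subset. Two profiles that are related by an increasing bijection then have the same description, in two sets of the same color. Each map therefore selects the same ranks in both. \qed

\subsection{Proof of Observation \ref{obs:lottery}}
Spend $(1-1/k)B$ on the projects in decreasing order of score, with the tie-breaking order of Knapsack Voting, allowing the last project to be funded in part. If all projects fit, fund them all. This is an optimal fractional use of that amount, so its welfare is at least $(1-1/k)\OPT$. Integral Knapsack Voting follows the same order, and either funds every project or spends more than $(1-1/k)B$. Its welfare is therefore at least as large.

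For the lottery, fund the partial project in full with probability equal to its funded fraction, and otherwise drop it. The cost never exceeds $B$, and each voter's expected utility equals her utility for the fractional outcome. One more vote for a project $p$ moves $p$ forward in the order, if at all. This raises the amount spent on $p$ by some $x\ge0$, raises no other amount, and lowers the other amounts by $x$ in total. The last paragraph of the proof of Lemma \ref{lem:exchange}, with $x$ in place of $c_p$, shows that no misreport raises a voter's expected utility. \qed

\end{document}
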